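\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\PM}{\mathbf{P}}
\newcommand{\QM}{\mathbf{Q}}
\newcommand{\HM}{\mathbf{H}}
\newcommand{\SM}{\mathbf{S}}
\newcommand{\TM}{\mathbf{T}}
\newcommand{\IM}{\mathbf{I}}
\newcommand{\EM}{\mathbf{E}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\rsim}{$\mathtt{RPCS}$\xspace}
\newcommand{\header}[1]{\par\vspace{1mm}\noindent{\bf #1}}

\begin{document}
\title{A Short Proof of the Accuracy of All Pairwise CoSimRanks
via Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for CoSimRanks via Random Projection}
\institute{}
\maketitle

\begin{abstract}
Given a graph with $n$ nodes, the \rsim algorithm of Yang and Xiao
estimates all of its CoSimRank values using one $n\times d$ Gaussian
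matrix $\TM$. Their main theorem says that, with probability at least
$1-p_f$, no estimate is off by more than $\epsilon$. The published proof
imports a theorem on inner products of arbitrary vectors under random
projection and applies it to the rows of the transition matrix. We show
that this step is unnecessary. The projection error in each term of the
CoSimRank series is an average of entries of
$\frac1d\TM\TM^{\top}-\IM$, a matrix that does not involve the graph, and
one Chernoff calculation bounds those entries. The resulting proof takes
about a page, quotes no concentration result, and keeps the original
parameters. It also shows that one draw of $\TM$ serves all $n$-node
graphs at once, and that asymptotically half of the prescribed dimension
suffices when $p_f$ is fixed.

\keywords{CoSimRank, random projection, accuracy guarantee.}
\end{abstract}

\section{Introduction}
CoSimRank \cite{rothe} scores two nodes of a graph by the expected
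discounted number of meetings of two independent random walks started at
them. It was introduced for language tasks such as finding synonyms and
building bilingual lexicons. The standard iterations for computing all
scores \cite{rothe,yu} multiply $n\times n$ matrices, which is costly on
large graphs.

Yang and Xiao \cite{yang} avoid these products with \rsim, which
compresses the transition matrix $\PM$ to $d$ columns by a Gaussian matrix
$\TM$. Their main result \cite[Theorem~1]{yang} bounds the error of every
returned value by $\epsilon$ with probability at least $1-p_f$. Its proof
asks how well $\TM$ preserves the inner product of each pair of rows of
$\PM$. These rows have different lengths and meet at different angles, so
the proof relies on a general inner product theorem, quoted from
Kab\'an \cite{kaban}.

We move the question from the rows of $\PM$ to the rows of $\IM$. In
effect, \rsim writes each term $\PM^k(\PM^k)^{\top}$ of the CoSimRank
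series as $\PM^k\,\IM\,(\PM^k)^{\top}$ and replaces the middle factor by
$\frac1d\TM\TM^{\top}$. The outer factors only take averages, so it is
enough that $\frac1d\TM\TM^{\top}$ be entrywise close to $\IM$. The graph,
its degrees and the angles between its rows then play no part in the
probabilistic argument. Only two random variables remain, $X^2-1$ and $XY$
for independent standard normal $X$ and $Y$, and both are handled by the
same calculation. This gives the theorem at full strength from two
Gaussian integrals, Markov's inequality and a union bound.

Section~\ref{sec:pre} fixes the notation and the problem, and
Section~\ref{sec:rw} compares the argument with earlier ones.
Section~\ref{sec:algo} recalls the algorithm and proves the theorem.
Section~\ref{sec:clc} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and Terminology}
Throughout, $G$ is a directed graph on the nodes $v_1,\dots,v_n$. Its
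transition matrix $\PM$ has $\PM[i,j]$ equal to the reciprocal of the
out-degree of $v_i$ if $(v_i,v_j)$ is an edge, and to $0$ otherwise. We use
only that $\PM$ is nonnegative with row sums at most $1$, so edge weights
and nodes without out-neighbors are also allowed. For a matrix $\MM$, we
write $\mx{\MM}=\max_{i,j}|\MM[i,j]|$. Table~\ref{tbl:notation} collects
the main symbols. The following standard fact is all that we need to know
about the graph.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Main symbols.}\label{tbl:notation}
\begin{tabular}{|c|l|}
\hline
\bf Symbol & \bf Meaning\\ \hline
$\PM,\ \IM$ & Transition matrix and identity matrix, both $n\times n$.\\ \hline
$\SM,\ \widehat{\SM}$ & CoSimRank matrix and its estimate.\\ \hline
$c,\ \epsilon,\ p_f$ & Damping factor, permitted error, permitted failure probability.\\ \hline
$t,\ d,\ \delta$ & Number of terms, projection dimension, projection tolerance.\\ \hline
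$\TM,\ \EM$ & Gaussian $n\times d$ matrix, and $\EM=\frac1d\TM\TM^{\top}-\IM$.\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:avg}
For every $n\times n$ matrix $\MM$ and every integer $k\ge0$,
\[
\mx{\PM^k\MM(\PM^k)^{\top}}\le\mx{\MM}.
\]
\end{lemma}
\begin{proof}
The $(i,j)$ entry of $\PM\MM\PM^{\top}$ is
$\sum_{a,b}\PM[i,a]\PM[j,b]\,\MM[a,b]$. The weights $\PM[i,a]\PM[j,b]$ are
nonnegative and sum to at most $1$, so
$\mx{\PM\MM\PM^{\top}}\le\mx{\MM}$. Apply this $k$ times. \qed
\end{proof}

\subsection{Problem Definition}
\begin{definition}[CoSimRank \cite{rothe}]
For a damping factor $c\in(0,1)$, the CoSimRank matrix of $G$ is
\[
\SM=\sum_{k=0}^{\infty}c^k\,\PM^k(\PM^k)^{\top}.
\]
\end{definition}
The series converges by Lemma~\ref{lem:avg} with $\MM=\IM$.

\begin{definition}[$\epsilon$-approximate all pairwise query \cite{yu,yang}]
Given $G$, $c$ and $\epsilon>0$, find a matrix $\widehat{\SM}$ with
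$\mx{\widehat{\SM}-\SM}\le\epsilon$.
\end{definition}

\section{Related Work}\label{sec:rw}
We first review the existing routes to an accuracy guarantee for \rsim,
and then the sources of the ideas used here. To compare them, put
\begin{equation}\label{eq:q}
q=\left((1+\delta)e^{-\delta}\right)^{d/2}.
\end{equation}
\rsim chooses $d$ just large enough that $q\le 2p_f/n^2$.

\header{The original proof.}
The closest work is that of Yang and Xiao \cite{yang}, and we know of no
other proof of their theorem. Their Lemma~2, attributed to \cite{kaban}
and not proved there, says that the projection changes the inner product
of any two vectors by more than $\delta$ times the product of their
lengths with probability at most $q$. Their Lemma~3 computes the lengths
of the rows of $\PM$ from the out-degrees and takes a union bound over
pairs of rows. The resulting matrix of degree-dependent bounds is then
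propagated through the series. Our proof needs neither lemma, nor that
matrix. We keep their final step, which separates projection error from
truncation error and sums two geometric series. Their union bound counts
the $\binom n2$ pairs of distinct nodes, although the $n$ diagonal entries
are needed too. Counting these gives $(1+\frac1n)p_f$, a small excess that
does not arise in our argument.

\header{Other inner product bounds.}
The textbook substitute for the quoted lemma is polarization: for unit
vectors $\mathbf{u},\mathbf{v}$, apply the two-sided chi-square bound $2q$
to $\mathbf{u}+\mathbf{v}$ and to $\mathbf{u}-\mathbf{v}$. Over all pairs
of rows this costs $2n^2q$, which yields $4p_f$ instead of $p_f$.
Tadi\'c, Becker and Neville \cite[Theorem~2.2(b)]{tadic} treat the rows of
a transition matrix by a rotation argument. They require
$d\ge4(1+\delta)\delta^{-2}\ln(n(n-1)/p_f)$, a higher threshold than that
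of \rsim.

\header{Sources of the ideas used here.}
Nelson, Nguyen and Woodruff \cite{nelson} showed that a single matrix with
nearly orthonormal columns lets one estimate the inner products of all
vectors, with error measured by their $\ell_1$ norms. Our reduction is
this principle applied to random walk distributions. Amirov, Quirk and
Neville \cite{amirov} motivate projections of powers of $\PM$ by the mean
and variance of the entries of $\frac1d\TM\TM^{\top}$.
Lemma~\ref{lem:avg} is implicit in \cite{yang} and is stated for SimRank
in \cite[Proposition~1]{berezin}. The chi-square Chernoff calculation is
familiar from elementary proofs of the Johnson--Lindenstrauss lemma such
as \cite{dasgupta}. Bounding lengths and inner products of independent
Gaussian vectors separately is standard in work on coherence, for example
\cite[Theorem~8]{bajwa}. We claim none of these ingredients. Our
contribution is the observation that they replace the general inner
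product theorem in the analysis of \rsim, with no loss in the constants.
Table~\ref{tbl:proofs} summarizes the comparison.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Three analyses of \rsim, with diagonal entries counted.}
\label{tbl:proofs}
\begin{tabular}{|l|c|c|c|}
\hline
\bf Argument & \bf Applied to & \bf Failure bound & \bf At $q=2p_f/n^2$\\ \hline
Quoted lemma \cite{yang} & rows of $\PM$ & $\frac12n(n+1)q$ & $(1+\frac1n)p_f$\\ \hline
Polarization & rows of $\PM$ & $2n^2q$ & $4p_f$\\ \hline
This paper & rows of $\IM$ & $2nq+n^2q^2$ & $4p_f/n+4p_f^2/n^2$\\ \hline
\end{tabular}
\end{table}

\section{The \rsim Algorithm}\label{sec:algo}
Section~\ref{sec:main} restates the algorithm of Yang and Xiao,
Section~\ref{sec:analysis} proves its guarantee, and
Section~\ref{sec:choose} reads off a smaller dimension from the proof.

\subsection{Main Algorithm}\label{sec:main}
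Algorithm~\ref{alg:rpcs} is \rsim. Its inputs satisfy
\begin{equation}\label{eq:range}
c,p_f\in(0,1),\qquad \epsilon>0,\qquad
0<\delta<\min\left\{1,\frac{(1-c)\epsilon}{c}\right\},
\end{equation}
which covers the whole range allowed in \cite{yang}. The fraction in
Line~1 appears there in the equivalent form
$1-\frac{c-(1-c)\epsilon}{c(1-\delta)}$. The maximum in Line~1 records
that the original always computes the term $k=1$. The maximum in Line~2
matters only for $n=1$, where it keeps $d$ positive.

\begin{algorithm}[t]
\caption{\rsim \cite{yang}}\label{alg:rpcs}
\KwIn{$G$ and $c,\epsilon,p_f,\delta$ satisfying \eqref{eq:range}.}
\KwOut{$\widehat{\SM}$.}
$t\gets\max\left\{1,\left\lceil\log_c
 \frac{(1-c)\epsilon-c\delta}{c(1-\delta)}\right\rceil\right\}$\;
$d\gets\max\left\{1,\left\lceil
 \frac{2\ln(n^2/(2p_f))}{\delta-\ln(1+\delta)}\right\rceil\right\}$\;
\eIf{$d\ge n$}{
  $\QM\gets\PM$\;
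}{
  Draw $\TM\in\mathbb{R}^{n\times d}$ with independent
  $\mathcal{N}(0,1)$ entries\;
  $\QM\gets\PM\TM/\sqrt d$\;
}
$\HM^{(1)}\gets\sqrt c\,\QM$\;
\For{$k\gets2$ \KwTo $t$}{
  $\HM^{(k)}\gets\sqrt c\,\PM\HM^{(k-1)}$\;
}
\Return $\widehat{\SM}=\IM+\sum_{k=1}^{t}\HM^{(k)}\HM^{(k)\top}$\;
\end{algorithm}

\subsection{Analysis}\label{sec:analysis}
All the probability needed is in the next lemma, which does not mention
the graph.

\begin{lemma}\label{lem:gram}
Let $\TM$ be an $n\times d$ matrix with independent $\mathcal{N}(0,1)$
entries, and let $\EM=\frac1d\TM\TM^{\top}-\IM$. For $\delta>0$ and $q$ as
in \eqref{eq:q},
\[
\Prob\left[\mx{\EM}>\delta\right]\le 2nq+n^2q^2.
\]
\end{lemma}
\begin{proof}
Let $X,Y$ be independent standard normal variables. Then $d\,\EM[a,a]$ is
a sum of $d$ independent copies of $X^2-1$, and for $a\ne b$,
$d\,\EM[a,b]$ is a sum of $d$ independent copies of $XY$. For $|s|<1$, the
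Gaussian integrals $\Ex\,e^{sX^2/2}=(1-s)^{-1/2}$ and
$\Ex\,e^{uY}=e^{u^2/2}$ $(u\in\mathbb{R})$ give
\[
g(s):=\Ex\,e^{s(X^2-1)/2}=\frac{e^{-s/2}}{\sqrt{1-s}},\qquad
\Ex\,e^{sXY}=\Ex\,e^{s^2X^2/2}=g(s)g(-s).
\]
Take $\lambda=\delta/(1+\delta)$. The series
$\ln g(s)=\sum_{k\ge2}s^k/(2k)$ has positive coefficients, so
\[
g(-\lambda)\,e^{-\lambda\delta/2}\le g(\lambda)\,e^{-\lambda\delta/2}
=\sqrt{(1+\delta)e^{-\delta}}=q^{1/d}.
\]
For either sign, Markov's inequality applied to
$e^{\pm\lambda d\,\EM[a,a]/2}$ and to $e^{\pm\lambda d\,\EM[a,b]}$ now
gives
\begin{align*}
\Prob\left[\pm\EM[a,a]>\delta\right]
 &\le\left(g(\pm\lambda)\,e^{-\lambda\delta/2}\right)^d\le q,\\
\Prob\left[\pm\EM[a,b]>\delta\right]
 &\le\left(g(\lambda)g(-\lambda)\,e^{-\lambda\delta}\right)^d\le q^2
 \qquad(a\ne b).
\end{align*}
Since $\EM$ is symmetric, it remains to sum over the two signs, the $n$
diagonal entries and the $\binom n2$ entries above the diagonal. \qed
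\end{proof}

\begin{theorem}[Yang and Xiao \cite{yang}]\label{thm:main}
For every graph $G$ and all inputs satisfying \eqref{eq:range}, with
probability at least $1-p_f$ the output of Algorithm~\ref{alg:rpcs}
satisfies
\[
\left|\widehat{\SM}[i,j]-\SM[i,j]\right|\le\epsilon
\quad\text{for all $i,j$ simultaneously.}
\]
\end{theorem}
\begin{proof}
Let $\EM=\frac1d\TM\TM^{\top}-\IM$ if $d<n$, and $\EM=\mathbf{0}$ if
$d\ge n$. In both cases
$\HM^{(k)}\HM^{(k)\top}=c^k\PM^k(\IM+\EM)(\PM^k)^{\top}$, so
\[
\widehat{\SM}-\SM=\sum_{k=1}^{t}c^k\,\PM^k\EM(\PM^k)^{\top}
-\sum_{k>t}c^k\,\PM^k\IM(\PM^k)^{\top}.
\]
Whenever $\mx{\EM}\le\delta$, Lemma~\ref{lem:avg} therefore gives
\begin{equation}\label{eq:det}
\mx{\widehat{\SM}-\SM}\le\delta\sum_{k=1}^{t}c^k+\sum_{k>t}c^k
=\frac{c\delta+c(1-\delta)c^{t}}{1-c}\le\epsilon,
\end{equation}
because Line~1 ensures $c(1-\delta)c^t\le(1-c)\epsilon-c\delta$. This
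settles the case $d\ge n$.

If $d<n$, then $n\ge2$, so Line~2 with $p_f,\delta<1$ gives
$n>d\ge\frac{2\ln2}{1-\ln2}>4$. Line~2 also gives $q\le2p_f/n^2$. By
Lemma~\ref{lem:gram},
\[
\Prob\left[\mx{\EM}>\delta\right]\le\frac{4p_f}{n}+\frac{4p_f^2}{n^2}
\le\left(\frac45+\frac4{25}\right)p_f<p_f,
\]
as required. \qed
\end{proof}

For completeness, we recall the running time found in \cite{yang}. Each of
the $t$ terms costs $O(n^2\min\{d,n\})$ arithmetic operations. Fix $c$,
let $p_f=1/n$, and let $\epsilon\le\frac12$ be small enough that
$\delta=\frac{(1-c)\epsilon}{2c}\le\frac12$. Then
$\delta-\ln(1+\delta)=\int_0^\delta\frac{x}{1+x}\,\mathrm{d}x\ge\delta^2/4$,
so $d=O(\epsilon^{-2}\ln n)$. The fraction in Line~1 equals
$\delta/(1-\delta)$, so $t=O(\ln\frac1\epsilon)$. The total is
$O\left(\min\{n^2\epsilon^{-2}\ln n,\,n^3\}\ln\frac1\epsilon\right)$.

\header{Remark.}
The event $\mx{\EM}\le\delta$ depends on $\TM$ alone. When it holds,
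\eqref{eq:det} holds for every graph on $n$ nodes, including graphs chosen
after $\TM$ is seen. The event can also be tested in $O(n^2d)$ time, the
cost of one term. Redrawing $\TM$ until it passes makes the error bound
certain, and takes at most $1/(1-p_f)$ draws in expectation.

\subsection{Choosing $d$}\label{sec:choose}
In Lemma~\ref{lem:gram}, only the $n$ diagonal entries contribute terms of
order $q$. Hence the $n^2$ in Line~2 is more than is needed.

\begin{corollary}
Theorem~\ref{thm:main} remains true if Line~2 is replaced by
\[
d\gets\left\lceil\frac{2\ln(3n/p_f)}{\delta-\ln(1+\delta)}\right\rceil.
\]
\end{corollary}
\begin{proof}
Now $nq\le p_f/3$, so $2nq+n^2q^2\le\frac23p_f+\frac19p_f^2<p_f$. The
derivation of \eqref{eq:det} did not use the value of $d$. \qed
\end{proof}

As $n\to\infty$, the ratio of this dimension to the original one tends to
$\frac12$ for fixed $p_f$, and to $\frac23$ for $p_f=1/n$.

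\section{Conclusion}\label{sec:clc}
\rsim is accurate for two reasons: $\frac1d\TM\TM^{\top}$ is entrywise
close to the identity, and a random walk step cannot enlarge an entrywise
error. Proving these two facts directly gives the theorem of Yang and Xiao
with its original parameters and with no appeal to a general result on
random projections. The same argument makes the guarantee uniform over all
graphs on $n$ nodes and permits a smaller projection dimension.

\end{document}
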